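# A Note on Sublinear-Time Compressed Sensing with $(2+o(1))k$ Explicit Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iwen and Spencer approximate matrix products by means of an explicit matrix with $(m+1/\gamma)\cdot 2^{O(\log^2\log N)}$ rows, which recovers the $m$ largest entries of a length-$N$ vector whose sorted entries decay like $2^{-\gamma l}$. We show that $(2+o(1))\lceil m+\Lambda/\gamma\rceil$ explicit rows suffice, where $\Lambda=2^{O(\log^2\log N)}$, and that the constant 2 is optimal. Error is measured against the known decay bound, a convention that we show to be necessary. The main ingredient is an explicit sparse matrix with $(2+o(1))k$ rows and a deterministic decoder for all $k$-sparse real vectors. Given bounds on the signal and the noise, the decoder loses $\Lambda$ bits of precision and uses $k\Lambda$ exact arithmetic operations per bit of dynamic range.

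*Key words:* algorithms, compressed sensing, explicit constructions, lower bounds, matrix multiplication

## 1 Introduction

A linear map that distinguishes all $k$-sparse vectors in $\mathbb R^N$ has at least $\min\{2k,N\}$ rows. Prony's method attains this bound, but when $N/k$ is large it amplifies noise exponentially in $k$ [18]. Recovery with a constant approximation factor requires $\Omega(k\log(N/k))$ rows [10,11].

Iwen and Spencer [16] approximate a compressible product $A\cdot B$ by computing $(\mathcal M A)B$ and decoding each column. They require an explicit $\mathcal M$ and a deterministic decoder whose time is sublinear in $N$. Later work has tied the exponent for sparse products to rectangular multiplication [1,7,13] and has treated approximation more generally [9]. Here we ask how few rows $\mathcal M$ can have.

The columns in [16] decay exponentially. As the proof sketch there shows, a decoder that loses $\Lambda$ bits then needs to recover only about $\Lambda/\gamma$ additional entries. It therefore pays to trade precision for rows. Our main result moves the whole overhead of their construction from the number of rows into the precision.

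**Theorem 1** *Let $N\ge4$ and $1\le k\le N$. For some $\Lambda=2^{O(\log^2\log N)}$ there is a rational matrix $\mathcal M$ with $N$ columns, at most $(2+1/\log N)k$ rows, and entries in $[-1,1]$, with the following properties.*

1. *Each column has at most $\Lambda$ nonzero entries, which can be computed deterministically in time $\Lambda$.*
2. *Let $z\in\mathbb R^N$ be any $k$-sparse vector. Suppose that $\|z\|_\infty\le\zeta$ and $\|y-\mathcal Mz\|_\infty\le\sigma$, where $0<\sigma\le\zeta$. Given $y,\zeta,\sigma$, a deterministic algorithm uses $k\Lambda(1+\log(\zeta/\sigma))$ operations to return $\hat z$ with $\|\hat z-z\|_\infty\le2^\Lambda\sigma$.*

*With lookup tables for optimal (nonexplicit) extractors, one may take $\Lambda=\log^{O(1)}N$.*

Section 3 proves Theorem 1. Section 4 applies it to compressible vectors and products, and proves a lower bound. For fixed $\gamma$ and $m=N^\beta$ with $0<\beta<1$, the two bounds agree up to a factor $1+o(1)$. Decoding is then sublinear for $\beta<1/2$, which includes the range $\beta<.29462$ of [16].

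## 2 Preliminaries

Logarithms have base 2, an unmarked norm is the $\ell_\infty$ norm, and $x^+=\max\{x,0\}$. An interval $[a,b)$ of indices is empty if $b\le a$. An operation is an exact arithmetic operation or comparison on reals, or a word operation on indices. Sparse vectors are stored as sorted lists.

As in [16], a vector $v\in\mathbb C^N$ is *$(C,\gamma)$-compressible* if its $l^{\rm th}$ largest entry has magnitude at most $C2^{-\gamma l}$ for every $l$. A matrix is compressible if its columns are. We write $u_m^{\rm opt}$ for a best $m$-sparse approximation of $v$, and $U_m^{\rm opt}$ for its columnwise analogue.

### 2.1 Compressed Sensing

Indyk [15] gave explicit matrices with $k\cdot2^{O(\log^2\log N)}$ rows and sublinear decoding. The version in [16] tolerates noise, and [8] gives stable recovery from $k\cdot2^{(\log\log N)^{O(1)}}$ explicit rows. Random matrices permit sublinear recovery of all sparse vectors from $O(k\log N)$ rows [12]. Only $O(k)$ rows are needed if one asks for success on each fixed signal with high probability [5], or if the support consists of long blocks [6]. For $k=N^\beta$, we know of no earlier scheme that handles all $k$-sparse vectors with $O(k)$ rows, sublinear time, and noise amplification $2^{o(k)}$.

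Like [15], we use extractors. The following is the construction of Guruswami, Umans and Vadhan that extracts nearly all of the entropy ([14]; see also [19, Chapter 6]).

**Theorem 2** *Let $\nu\ge2$ and $0<\eta<1/2$. There is a power of two $D=2^{O(\log\nu\cdot\log(\nu/\eta))}$ such that, for every integer $1\le s\le2^\nu$, there is a map $h:\{0,1\}^\nu\times[D]\to[W]$ with $\Omega(\eta^2s)\le W\le s$ and the following property. If $X$ takes no value with probability above $2/s$, and $Y$ is independent and uniform, then $h(X,Y)$ is within total variation distance $\eta$ of uniform. The map is computable in time polynomial in $\nu$ and $\log(1/\eta)$.*

For small $s$ one takes $W=1$. Any larger power of two may replace $D$. Without the computability requirement, $D=O(\nu/\eta^2)$ suffices [19].

### 2.2 Short Moment Sequences

The next three lemmas are quantitative forms of the Prony and Berlekamp–Massey methods [17]. We apply them only to short sequences, so crude constants suffice. For a polynomial $Q=\sum Q_aX^a$, put $\langle Q,y\rangle=\sum Q_ay_a$. Norms of polynomials are norms of their coefficient vectors.

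**Lemma 3** *Let $\mu_a=\sum_{i=1}^s c_ix_i^a$ with $x_i\in[0,1]$. Suppose $|y_a-\mu_a|\le\tau_a$ for $0\le a<t$, where $0<\tau_0\le\dots\le\tau_{t-1}$. From $y$ and the $\tau_a$ one can compute, in $\mathrm{poly}(t)$ operations, a monic $Q$ of degree $r\le\min\{s,t\}$ such that*
$$\|Q\|_1\le4^t,\qquad|\langle X^aQ,y\rangle|\le4^t\tau_{a+r}\quad(0\le a<t-r).$$
*On arbitrary input the degree is at most $t$, and $y=0$ gives $Q=1$.*

**Proof:** For $r=0,1,\dots,t$, use least squares to minimize
$$\|Q\|_2^2+\sum_{a<t-r}\langle X^aQ,y\rangle^2/\tau_{a+r}^2$$
over monic $Q$ of degree $r$. Stop when the minimum is at most $(t+1)4^t$. The polynomial $X^t$ always qualifies. If $s\le t$, so does $\prod_i(X-x_i)$, which annihilates $\mu$ and has $\ell_1$ norm at most $2^t$. The stated bounds follow from $(t+1)2^t\le4^t$. □

When the nodes $x_i$ are small, the later terms of a sequence can be predicted more accurately than they were observed.

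**Lemma 4** *Let $u_a=\sum_{i=1}^sc_ix_i^a$ for $0\le a<t$, with $x_i\in[0,\theta]$ and $0<\theta\le1$. Given $\theta$, $\tau>0$ and $\tilde u$ with $\|\tilde u-u\|\le\tau$, one can compute in $\mathrm{poly}(t)$ operations an integer $0\le r\le s$ and $f\in\mathbb R^t$ such that*
$$|f_a-u_a|\le2^{6t^2}\theta\tau\qquad(s+r\le a<t).$$
*If $\tilde u=0$, then $r=0$ and $f=0$.*

**Proof:** Apply Lemma 3 with $y_a=\theta^{-a}\tilde u_a$, $\mu_a=\theta^{-a}u_a$ and $\tau_a=\theta^{-a}\tau$. Let $\hat y$ agree with $y$ for $a<r$, and continue it by the recurrence $\langle X^aQ,\hat y\rangle=0$. Put $f_a=\theta^a\hat y_a$.

The ratios $g_a=|\hat y_a-y_a|/\tau_a$ satisfy $g_a\le4^t(1+\max_{j<a}g_j)$, where an empty maximum is 0. Hence $1+g_a\le8^{t^2}$, and so $|\hat y_a-\mu_a|\le8^{t^2}\tau_a$.

Suppose $s+r<t$. The sequence $\hat y-\mu$ obeys the recurrence given by $Q\prod_i(X-x_i/\theta)$. This polynomial is monic, has degree $s+r$, and has $\ell_1$ norm at most $8^t$. Therefore
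$$|\hat y_a-\mu_a|\le8^{t^2}\max_{j<s+r}|\hat y_j-\mu_j|\le2^{6t^2}\theta^{1-s-r}\tau .$$
Multiplying by $\theta^a$ gives the claim. □

Let $V_{r,M}$ be the $r\times M$ matrix with entries $(i/M)^a$, for $0\le a<r$ and $1\le i\le M$, where $M\ge2$.

**Lemma 5** *Given $y\in\mathbb R^r$, $\sigma>0$ and $E\subseteq[M]$, one can compute in $\mathrm{poly}(r,\log M)$ operations an $r$-sparse vector $\hat z$ with the following property. If $z$ is supported on $E\cup S$, $|E|+2|S|\le r$, and $\|y-V_{r,M}z\|\le\sigma$, then $\|\hat z-z\|_1\le M^{O(r)}\sigma$. If $y=0$, then $\hat z=0$.*

**Proof:** Write $x_i=i/M$. By Lagrange interpolation, a vector supported on $j\le r$ nodes has $\ell_1$ norm at most $M^{O(r)}$ times the largest of its first $j$ moments.

Return 0 if $|E|>r$. Otherwise let $\Pi=\prod_{i\in E}(X-x_i)$. We may assume $S\cap E=\emptyset$. For $a<r-|E|$, the number $\langle X^a\Pi,y\rangle$ is within $2^r\sigma$ of the $a^{\rm th}$ moment of $(z_i\Pi(x_i))_{i\in S}$. Lemma 3 gives $Q$ with $\deg Q\le|S|$; take $Q=1$ if $|E|=r$.

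Since $r-|E|-\deg Q\ge|S|$, the first $|S|$ moments of $(z_i\Pi(x_i)Q(x_i))_{i\in S}$ have magnitude $2^{O(r)}\sigma$. Interpolation and $|\Pi(x_i)|\ge M^{-r}$ now give $|z_iQ(x_i)|\le M^{O(r)}\sigma$ for $i\in S$.

Let $T=\{i:|Q(x_i)|<(2M)^{-r}\}$. Every such node is at distance less than $1/(2M)$ from a complex root of $Q$. Thus $|T|\le\deg Q\le r-|E|$ on every input. Sturm sequences and bisection, applied to $Q^2-(2M)^{-2r}$, list $T$ within the stated time.

The part of $z$ outside $E\cup T$ has $\ell_1$ norm $M^{O(r)}\sigma$. Return the vector on $E\cup T$ that matches the first $|E\cup T|$ entries of $y$. Interpolation bounds its error. □

## 3 Recovering Sparse Vectors

We construct $\mathcal M$ as a product $G\Phi$. The matrix $G$ recovers vectors supported on long blocks. It spends about one row on each coordinate of a block whose location is known, and about two on each coordinate of a block whose location is unknown. The matrix $\Phi$ reduces arbitrary sparse vectors to this case.

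Pad $N$ to a power of two, $N=2^n$. Let $1/\varepsilon$ be the least power of two that is at least $16n$, and put
$$\nu=\lceil\log(4nN/\varepsilon)\rceil,\qquad\eta=\varepsilon^3/32 .$$
Take $D\ge2/\varepsilon$ from Theorem 2, and put
$$b=(1-\varepsilon)D,\qquad t=4nb/\varepsilon,\qquad\Gamma=2^{6t^2}.$$
Then $t$ is an even multiple of $b$. We will prove Theorem 1 with $\Lambda=\mathrm{poly}(D)$, which gives both of its versions. If $k<t$, it follows from Lemma 5 with $\mathcal M=V_{2k,N}$. Assume from now on that $k\ge t$.

### 3.1 Block-Sparse Vectors

Consider vectors made of $2^\nu$ blocks of length $b$. We combine Indyk's extractor hashing [15] with the idea, due to Alon, Edmonds and Luby [2], of encoding each block and scattering its symbols. Each seed carries one symbol instead of a copy of the block, so the factor $D$ disappears from the number of rows.

**Lemma 6** *There is $\kappa=2^{\mathrm{poly}(D)}$ such that, for each integer $0\le s\le2^\nu$, there is a rational matrix $G_s$ with at most $(1+4\varepsilon)sb$ rows and entries in $[-1,1]$, with the following properties. The nonzero entries of any column can be listed in time $\mathrm{poly}(D)$. If $w$ is supported on the blocks $\mathcal E\cup\mathcal S$, where $|\mathcal E|+2|\mathcal S|\le s$, and $\|y-G_sw\|\le\sigma$, then $w$ can be recovered to within $\kappa\sigma$ from $y,\sigma,\mathcal E$ in $s\cdot\mathrm{poly}(D)$ operations.*

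**Proof:** Let $G_0$ have no rows, and suppose $s\ge1$. Append $\varepsilon D$ check symbols to each block so that it lies in the kernel of $V_{\varepsilon D,D}$. This is a rational linear map with $\mathrm{poly}(D)$-bit coefficients.

Number all symbols by $[M]$, where $M=2^\nu D$. Send symbol $j$ of block $u$ to bucket $h(u,j)$, with $h$ from Theorem 2. Measure the symbols in each bucket by $V_{r,M}$, where
$$r=\lfloor(1+\varepsilon)sD/W\rfloor=\mathrm{poly}(D).$$
Then append the rows constructed in the same way for $\lfloor\varepsilon s\rfloor$. The total number of rows is at most $(1+\varepsilon)sD/(1-\varepsilon)\le(1+4\varepsilon)sb$. One final scaling by $2^{-\mathrm{poly}(D)}$ puts the entries in $[-1,1]$.

Give weight 1 to the blocks of $\mathcal E$, weight 2 to the other blocks of $\mathcal S$, and weight 0 to the rest. Raise the weights, keeping them at most 2, until they sum to $s$. Each symbol inherits the weight of its block. If $\psi_i$ is the total weight in bucket $i$, Theorem 2 gives
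$$\sum_i|\psi_i-sD/W|\le2\eta sD .$$
Call a bucket *overfull* if $\psi_i>(1+\varepsilon)sD/W$. Its term in this sum is at least $\varepsilon\psi_i/2$. The overfull buckets therefore have total weight at most $4\eta sD/\varepsilon$.

Decode each bucket by Lemma 5, taking for $E$ its symbols from $\mathcal E$, and discard any output that does not belong to the bucket. A bucket that is not overfull is recovered to within $2^{\mathrm{poly}(D)}\sigma$. In an overfull bucket, at most $\psi_i+r\le2\psi_i$ symbols are nonzero or have a nonzero estimate. Call these symbols *spoiled*.

There are at most $8\eta sD/\varepsilon=\varepsilon^2sD/4$ spoiled symbols. Hence at most $\varepsilon s/2$ blocks contain more than $\varepsilon D/2$ of them. Call these blocks *lost*.

For each estimated block, compute its product with $V_{\varepsilon D,D}$, decode by Lemma 5 with $E=\emptyset$, and subtract the result. Every block that is not lost is now known to within $2^{\mathrm{poly}(D)}\sigma$. Only the at most $Wr\le2sD$ blocks with a nonzero estimate require work.

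Subtract the measurements of this estimate from the rows for $\lfloor\varepsilon s\rfloor$. What remains measures a vector supported on the lost blocks, with noise $2^{\mathrm{poly}(D)}\sigma$. Recurse with $\mathcal E=\emptyset$ and add the result. There are at most $\nu+1$ stages, so the total amplification is $2^{\mathrm{poly}(D)}$. □

### 3.2 The Tree Transform

The matrix $\Phi$ records polynomial moments on a binary tree, as Alpert's multiwavelets do [3]. We place the nodes on a thin Cantor set, so that each stored sequence can be predicted from either end.

Let $\rho$ be the largest power of two not exceeding $1/(288\kappa Nt\Gamma)$. Arrange the dyadic intervals of $[N]$ in a tree of depth $n$. We write $L$ and $R$ for the children of an internal node $I$. For $i\in I$, define $x_I(i)\in[0,1]$ to be 0 if $I$ is a leaf, and otherwise
$$x_I(i)=\rho\,x_L(i)\quad(i\in L),\qquad x_I(i)=1-\rho\,x_R(i)\quad(i\in R).$$
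Let $p_a(X)=X^a(1-X)^{t-1-a}$. For $z\in\mathbb R^N$, define $w_I\in\mathbb R^t$ by
$$w_I(a)=\rho^{\,t\cdot\mathrm{depth}(I)}\sum_{i\in I}z_i\,p_a(\rho\,x_I(i))\qquad(0\le a<t).$$

The vector $\Phi z$ lists $w_I$ for the root and for every left child. Cut each of these $N$ sequences into consecutive blocks of length $b$, which gives at most $2^\nu$ blocks. The entries of $\Phi$ lie in $[0,1]$. Each column has at most $t(n+1)$ nonzero entries, computable in time $\mathrm{poly}(D)$.

We need two facts. First, let $\ell_I$ be the number of nonzero entries of $z$ in $I$. Since $p_a(X)=(1-X)^{t-1}(X/(1-X))^a$, the sequence $w_I$ has the form required by Lemma 4, with $s=\ell_I$ and $\theta=2\rho$.

Second, let $\mathrm{rev}$ reverse a sequence. There is a fixed $t\times t$ matrix $H$ such that
$$w_L+\mathrm{rev}(w_R)=Hw_I,\qquad\|Hx\|\le\rho\|x\|\ \text{ for all }x.\tag{1}$$
Indeed, substitute $X=\rho^{-1}(\rho X)$ and $1-X=(1-\rho X)-(\rho^{-1}-1)\rho X$ into $p_a$. This expresses $p_a(X)$ as a combination of the $p_j(\rho X)$ whose coefficients have absolute sum $\rho^{1-t}$. Let $H$ be $\rho^t$ times the matrix of these coefficients. Then (1) follows from $p_a(1-X)=p_{t-1-a}(X)$.

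### 3.3 Predicting the Transform

The following lemma is the central step. It improves an approximation of $\Phi z$ everywhere except on a set of blocks that Lemma 6 can repair.

**Lemma 7** *Let $z$ be $k$-sparse. Suppose we are given $\tau>0$ and a vector $\tilde w$ with $k\cdot\mathrm{poly}(D)$ nonzero entries such that $\|\tilde w-\Phi z\|\le\tau$. In $k\cdot\mathrm{poly}(D)$ operations one can compute:*

*(a) a vector $\hat z$ with $\|\hat z-z\|\le4\rho^{-tn}\tau$;*

*(b) a vector $\hat w$ with at most $tkn$ nonzero entries, and a set $\mathcal E$ of blocks, such that for some set $\mathcal S$ of blocks with*
$$b(|\mathcal E|+2|\mathcal S|)\le(2+2\varepsilon)k,$$
*every entry of $\hat w-\Phi z$ outside $\mathcal E\cup\mathcal S$ has magnitude at most $36\Gamma\rho\tau$.*

**Proof:** *Step 1: estimates at all nodes.* We define $\bar w_I$ from the root downward, maintaining $\|\bar w_I-w_I\|\le4\tau$. At the root or a left child, start with the given estimate. At a right child, start with $\mathrm{rev}(H\bar w_I-\tilde w_L)$. By (1), the starting error is at most $4\rho\tau+\tau\le2\tau$. Replace the estimate by zero if its norm is at most $2\tau$.

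The error is now at most $4\tau$, and $\bar w_I=0$ whenever $\ell_I=0$. At a leaf, $w_{\{i\}}(0)=\rho^{tn}z_i$. This proves (a).

*Step 2: two predictions.* At each node $J$, apply Lemma 4 to $\bar w_J$, obtaining $r_J\le\ell_J$ and $f_J$. From the leaves upward, we will compute even integers $e_J$ such that
$$\min\{2r_J,t\}\le e_J\le\min\{2\ell_J,t\}.\tag{2}$$
At a leaf take $e_J=2r_J$. For the analysis only, define
$$d_J=\min\{t,\ \ell_J+e_J/2\},\qquad q_J=2d_J-e_J .$$
Then $e_J\le d_J\le q_J\le2\ell_J$. If $d_J<t$, then (2) gives $d_J\ge\ell_J+r_J$. So $f_J(a)$ is within $8\Gamma\rho\tau$ of $w_J(a)$ for all $a\in[d_J,t)$.

Fix an internal node $I$ whose children satisfy (2). Put
$$f=f_L,\qquad g=H\bar w_I-\mathrm{rev}(f_R),\qquad\lambda=12\Gamma\rho\tau .$$
By (1), both $f$ and $g$ predict $w_L$. The error of $f(a)$ is at most $\lambda$ for $a\ge d_L$, and the error of $g(a)$ is at most $\lambda$ for $a<t-d_R$. Let $c=(t+e_L-e_R)/2$, and set
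$$\hat w_L(a)=g(a)\quad(a<c),\qquad\hat w_L(a)=f(a)\quad(a\ge c).$$

*Step 3: the cost of one node.* We define $e_I$ satisfying (2), together with intervals $E_I\subseteq Z_I\subseteq[0,t)$. The algorithm knows $E_I$ but not $Z_I$. We show that $\hat w_L$ has error at most $3\lambda$ outside $Z_I$, and that
$$\mathrm{cost}(I):=2|Z_I|-|E_I|\le(q_L+q_R+e_I-2t)^+ .\tag{3}$$

*Case 1: $e_L+e_R\ge t$.* Take
$$e_I=t,\qquad E_I=[t-e_R,\,e_L),\qquad Z_I=[t-d_R,\,d_L).$$
Condition (2) holds because $t\le e_L+e_R\le2\ell_I$. The error bound holds because $t-d_R\le c\le d_L$. The cost equals $q_L+q_R-t$, which gives (3).

*Case 2: $e_L+e_R<t$.* Choose the smallest $\alpha\in[e_L,c]$ and the largest $\beta\in[c,t-e_R]$ such that $|f(a)-g(a)|\le2\lambda$ throughout $[\alpha,\beta)$. Put $\delta=(\alpha-e_L)+(t-e_R-\beta)$, and take
$$e_I=\min\{t,\ \max\{2r_I,\ e_L+e_R+2\delta\}\},\qquad E_I=\emptyset,$$
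$$Z_I=[\min\{\beta,t-d_R\},\ \max\{\alpha,d_L\}).$$

To check the error bound, let $a\notin Z_I$ with $a\ge c$. If $a\ge d_L$, then $f(a)$ has error at most $\lambda$. Otherwise $a<\min\{\beta,t-d_R\}$. Then $g(a)$ has error at most $\lambda$ and is within $2\lambda$ of $f(a)$. The case $a<c$ is symmetric.

For (3), we bound $|Z_I|$ in two ways. The right endpoint is at most $d_L+(\alpha-e_L)$, and the left endpoint is at least $t-d_R-(t-e_R-\beta)$. Hence
$$2|Z_I|\le2(d_L+d_R+\delta-t)^+=\bigl(q_L+q_R+(e_L+e_R+2\delta)-2t\bigr)^+ .$$
Also $|Z_I|\le(d_L-c)^++(c-t+d_R)^+$, where
$$2(d_L-c)=q_L+e_R-t,\qquad2(c-t+d_R)=q_R+e_L-t .\tag{4}$$
Each quantity in (4) is at most $q_L+q_R-t$. So is their sum, since $e_L+e_R<t$. Thus $2|Z_I|\le(q_L+q_R-t)^+$. Because $e_I\ge\min\{t,e_L+e_R+2\delta\}$, the two bounds give (3).

For (2), it remains to show that $e_I\le2\ell_I$. If $d_L\le c\le t-d_R$, both predictions have error at most $\lambda$ on $[d_L,t-d_R)$. Then $\alpha\le d_L$ and $\beta\ge t-d_R$, so
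$$e_L+e_R+2\delta\le q_L+q_R\le2\ell_I .$$
Otherwise one quantity in (4) is positive, so $t<q_L+q_R\le2\ell_I$. Together with $r_I\le\ell_I$, this proves (2).

*Step 4: the total cost.* Let
$$\varphi_J=2\ell_J-q_J=(2\ell_J+e_J-2t)^+ .$$
We claim that $\varphi_L+\varphi_R+\mathrm{cost}(I)\le\varphi_I$. If the cost is positive, this follows at once from (3). Suppose it is zero. Since $e_I\ge\max\{e_L,e_R\}$, we have $\varphi_I\ge\max\{\varphi_L,\varphi_R\}$. If both $\varphi_L$ and $\varphi_R$ are positive, their sum is $2\ell_I+e_L+e_R-4t\le\varphi_I$. This proves the claim.

Summing over the tree gives
$$\sum_I\mathrm{cost}(I)\le\varphi_{\rm root}\le2k-t .$$

Set $\hat w_{\rm root}=0$. Let $\mathcal E$ consist of all blocks of the root and, for each internal $I$, the blocks of $w_L$ that meet $E_I$. Let $\mathcal S$ consist of the other blocks of each $w_L$ that meet $Z_I$. Since $Z_I$ is an interval, rounding to blocks adds at most $4b$ to the cost of a node, and adds nothing if $Z_I$ is empty.

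If $Z_I$ is nonempty, (3) gives $2\ell_I\ge q_L+q_R>t$. There are at most $2k/t$ such nodes at each of the $n$ internal depths. Therefore
$$b(|\mathcal E|+2|\mathcal S|)\le t+(2k-t)+\frac{8bkn}{t}=(2+2\varepsilon)k .$$

*Step 5: running time.* Step 1 does work only where an input is nonzero. If $\bar w$ vanishes on the whole subtree of $I$, then all predictions and all $e_J$ computed within that subtree are zero, and all $E_J$ are empty. Steps 2 and 3 thus need to visit only the nodes with a nonzero $\bar w_J$ in their subtree, together with their children. Each node of the first kind meets the support of $z$, and at most $kn$ internal nodes do so. This gives the bounds on the time and on the sparsity of $\hat w$. □

**Proof of Theorem 1:** Let $s=\lfloor(2+2\varepsilon)k/b\rfloor$, let $G$ be $G_s$ restricted to the $Nt$ coordinates in use, and put $\mathcal M=G\Phi$. The number of rows is at most
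$$(1+4\varepsilon)(2+2\varepsilon)k\le(2+1/n)k .$$
Property 1 follows from the corresponding properties of $G$ and $\Phi$. Dividing by $t(n+1)$ puts the entries in $[-1,1]$ and affects only $\Lambda$, so we omit this scaling.

The decoder maintains $\|\tilde w-\Phi z\|\le\tau$, starting from $\tilde w=0$ and $\tau=N\zeta$. While $\tau\ge4\kappa\sigma$, it computes $\hat w$ and $\mathcal E$ by Lemma 7(b). Let $\Delta$ be the restriction of $\Phi z-\hat w$ to $\mathcal E\cup\mathcal S$. Then
$$\|(y-G\hat w)-G\Delta\|\le\sigma+36Nt\Gamma\rho\tau .$$
Lemma 6 gives an estimate $\hat\Delta$, and the decoder replaces $\tilde w$ by $\hat w+\hat\Delta$. This vector has $k\cdot\mathrm{poly}(D)$ nonzero entries. By the choice of $\rho$, its error is at most
$$\kappa\sigma+72\kappa Nt\Gamma\rho\tau\le\kappa\sigma+\tau/4\le\tau/2 .$$
The decoder therefore halves $\tau$.

After $O(n+\log(\zeta/\sigma))$ rounds, each of $k\cdot\mathrm{poly}(D)$ operations, we have $\tau<4\kappa\sigma$. Lemma 7(a) then returns $\hat z$ with error at most $16\kappa\rho^{-tn}\sigma=2^{\mathrm{poly}(D)}\sigma$. □

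## 4 Compressible Vectors and Matrix Products

Let $N\ge4$ and $1\le m<N$. For a $(C,\gamma)$-compressible $v$, we seek an $m$-sparse $u_m$ with
$$\|v-u_m\|_2^2\le\|v-u_m^{\rm opt}\|_2^2+\frac{a^2}{N},\qquad a=C2^{-\gamma(m+1)} .\tag{5}$$

Theorem 3 of [16] is printed with the actual $(m+1)^{\rm st}$ largest magnitude in place of its upper bound $a$. Read literally, that guarantee needs $N$ rows. The decoder must return 0 on measurements 0, and this answer fails for every nonzero kernel vector scaled down to be compressible. The estimates in the proof sketch of [16] are absolute, so we take (5) as the guarantee. Their corollary for exactly sparse products is unaffected.

**Theorem 8** *For some $\Lambda=2^{O(\log^2\log N)}$ and every $\gamma>0$, there is an explicit matrix $\mathcal M$ with at most*
$$K=(2+1/\log N)\,\lceil m+\Lambda/\gamma\rceil$$
*rows and at most $\Lambda$ nonzero entries per column, with the following property. Given $C$ and $\mathcal Mv$, for any $(C,\gamma)$-compressible $v\in\mathbb C^N$, a deterministic algorithm achieves (5) in $(m+1/\gamma)(1+\gamma m)\Lambda$ operations.*

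**Proof:** Let $\Lambda_0$ be the parameter of Theorem 1, and put $k=m+\lceil(\Lambda_0+3\log N+6)/\gamma\rceil$. If $k>N$, use the identity matrix. Otherwise use Theorem 1, and let $z$ consist of the $k$ largest entries of $v$. Then
$$\|\mathcal Mv-\mathcal Mz\|\le\sigma:=NC2^{-\gamma(k+1)} .$$
Decode the real and imaginary parts with $\zeta=C$. Since $\log(\zeta/\sigma)=O(\gamma m+\Lambda_0+\log N)$, the time is as stated. The result satisfies
$$\|\hat z-v\|\le3\cdot2^{\Lambda_0}\sigma\le\xi:=a/(9N^2).$$

Let $u_m$ keep the $m$ largest entries of $\hat z$. Pair each index $i$ of the optimal support that was not kept with a kept index $j$ outside that support. Then $|v_j|\le a$ and $|v_i|\le|v_j|+2\xi$. The excess squared error is thus at most
$$m\xi^2+m(4a\xi+4\xi^2)\le9Na\xi=a^2/N.\qquad\square$$

Neither the constant 2 nor the presence of an additive term can be avoided.

**Theorem 9** *Suppose that a complex $K\times N$ matrix and an arbitrary deterministic decoder achieve (5) for every $(C,\gamma)$-compressible vector. Then*
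$$K\ge\min\Bigl\{N,\ 2m-1+\frac{\log N-4}{\gamma}\Bigr\}.$$

**Proof:** Suppose $K<N$, and put $h=\lceil K/2\rceil$. There is a nonzero kernel vector $x$ with at most $K+1$ nonzero entries. Normalize it so that $x_i=1=\|x\|$. Write $x=\mathbf e_i+x'-x''$, where $x'$ and $x''$ are $h$-sparse and have disjoint supports that avoid $i$.

Let $c=C2^{-\gamma}$ and $\theta=C2^{-\gamma(h+1)}/2$. The vectors
$$v=c\,\mathbf e_i+\theta x',\qquad v'=(c-\theta)\mathbf e_i+\theta x''$$
are compressible and differ by $\theta x$. They therefore receive the same output $u$.

If $u_i=0$, the excess squared error for $v$ is at least $c^2-\theta^2\ge3c^2/4>a^2/N$, which is impossible. So $i$ lies in the support of $u$, and the two excess squared errors are at least $|u_i-c|^2$ and $|u_i-c+\theta|^2$. Now (5) forces $\theta\le2a/\sqrt N$, that is, $\gamma(h-m)\ge\frac12\log N-2$. Finally, $K\ge2h-1$. □

To multiply matrices we follow [16]: form $\mathcal MA$, multiply by $B$, and decode each column. The first step takes $O(N^2\Lambda)$ operations because $\mathcal M$ is sparse. Summing (5) over the columns gives the following.

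**Corollary 10** *Let $A$ and $B$ be complex $N\times N$ matrices whose product is $(C,\gamma)$-compressible, with $C$ and $\gamma$ known. Suppose that $\gamma\le1$ and that $m$ and $1/\gamma$ are at most $\sqrt N$. With $K$ as in Theorem 8, one $K\times N$ by $N\times N$ product and $N^{2+o(1)}$ further operations yield a matrix $U_m$ with at most $m$ nonzero entries per column such that*
$$\|AB-U_m\|_{\rm F}^2\le\|AB-U_m^{\rm opt}\|_{\rm F}^2+C^24^{-\gamma(m+1)} .$$

The dual exponent of matrix multiplication is now known to be at least $1/2$ (see [4]), so the total cost is $O(N^{2+\epsilon})$ for every $\epsilon>0$. The method of [16] benefits equally from that advance. Our gain lies in the size of the rectangular product.

## 4 Discussion

For fixed $\gamma$ and $m=N^\beta$ with $0<\beta<1$, Theorems 8 and 9 show that the recovery problem of Iwen and Spencer requires exactly $(2+o(1))m$ measurements. To first order, then, an exponentially decaying tail, explicitness and column sparsity together cost nothing beyond the $2m$ rows needed for exactly sparse vectors.

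Fewer rows do come at a price. In the unit-cost model our decoder is slower than that of [16] by a factor $1+\gamma m$, apart from factors of $\Lambda$. This factor is roughly the number of bits to which (5) determines the largest entry. The amplification $2^\Lambda$ is superpolynomial, so Theorem 1 does not help with polynomial decay, where a logarithmic overhead is necessary [11]. We have made no attempt to obtain practical constants.

Two questions remain. The additive term in the number of rows lies between $(\log N)/\gamma$ and $\Lambda/\gamma$, and explicit optimal extractors would reduce the upper bound to $(\log N)^{O(1)}/\gamma$. We also do not know whether Theorem 1 can hold with $O(k)$ rows and amplification polynomial in $N$.
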